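\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\gl}{\underline{g}}
\newcommand{\gu}{\overline{g}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\LARGE\bf Stabilizing Bounded Jacobian Discrete-Time Systems Through One Uncertain Nonlinear Sensor of Relative Degree One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how uncertain a nonlinear observation may be before stabilization fails, and how much nonlinear feedback helps. The plant has known bounded Jacobian dynamics and can be steered to the origin in a fixed number of steps. Bounds on the noise and the initial state are known. One output of relative degree one is read through an unknown, possibly time-varying nonlinearity. We define an instability index $\mu$ by a semidefinite program in the Jacobian bounds, and prove that for $\mu<2$ the sign of the output suffices for exponential input-to-state stabilization. For detectable linear dynamics, $\mu$ is the product of the moduli of the unstable eigenvalues and $\mu<2$ is also necessary. A fixed comparator thus attains the one-bit data-rate limit without an encoder. For such dynamics and a sensor Jacobian in $[1-\delta,1+\delta]$, a linear time-varying controller exists exactly when $\mu<1/\delta$, whereas a nonlinear one exists whenever $\mu<1+1/\delta$. The last condition is exact for one unstable eigenvalue and is within a factor $e$ of necessary otherwise.
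\end{abstract}

\section{Introduction}

The characteristic of a sensor is often the least reliable part of a model. It saturates, drifts and ages, and frequently one can only trust an interval that contains its slope, or just the sign of that slope. Such errors are bounded but have no known distribution, which makes set-valued estimation a natural basis for feedback.

Interval observers were used for control in \cite{efimov}. The work in \cite{source,followup} extends this approach to discrete-time (DT) plants whose dynamics and observations are known nonlinear maps with bounded Jacobians. It separates the observer from the controller, and adds a nonlinear feedback term to enlarge the feasible set. The resulting conditions are sufficient only. They do not tell how wide the Jacobian interval of the observation can be, or whether nonlinear feedback moves that limit.

It is known that nonlinear feedback can outperform linear feedback for particular uncertain plants \cite{blanchini}, including, most recently, compact families of linear plants \cite{shakouri}. The closest result to ours is \cite{ding}, which proves such an advantage for a scalar plant with random multiplicative observation noise. For linear plants of any order, the quadratic stabilization margin for a sector uncertainty is at best the reciprocal of the product of the unstable eigenvalues \cite{elia,fu}. When the uncertainty acts on the output, nonminimum phase zeros reduce this margin further \cite{fu}.

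If only the sign of the slope is known, the sensor may be no better than a comparator. The data-rate theorem then requires the same product to be less than two \cite{tatikonda,nair}. Its usual sufficiency proofs place an encoder at the sensor, which estimates the state and chooses which mode to describe. A comparator can do neither. Using the input to extract information from a fixed quantizer goes back to \cite{delchamps}. We know of no result showing that a fixed comparator reaches the data-rate limit for plants of arbitrary order.

\emph{Contributions.} We treat one sensor of relative degree one and plants that can be steered to the origin in a fixed time, with known bounds on the noise and the initial state. For nonlinear bounded Jacobian dynamics, we show that one semidefinite program (SDP) certifies stabilizability for \emph{all} sign-preserving sensors. For every detectable linear plant in our class this test is exact. For these linear plants we also find the exact Jacobian interval of a time-varying sensor that linear controllers tolerate. Nonlinear feedback tolerates a strictly wider one whenever an eigenvalue lies outside the unit circle, and an arbitrarily wide positive one when the product of the unstable moduli is at most two. None of these bounds depends on the zeros of the plant. For nonlinear dynamics our conditions are only sufficient. Our nonlinear controllers establish existence and are not meant to be efficient.

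The proofs borrow the weighting of abstaining experts from \cite{freund}, the volumes of parallel bodies from contextual search \cite{liu}, and the idea of circumventing zeros by periodic control from \cite{kpt}.

\section{Preliminaries}

\emph{Notation.} $|\cdot|$ is the Euclidean norm, $\Ball$ the closed unit ball of $\R^n$, $e_1$ the first unit vector and $\mathbf 1$ the vector of ones. Sums of sets are Minkowski sums. $\mathcal J=[\underline J,\overline J]$ is an interval of $n\times n$ matrices, $C\neq0$ is a row vector, and $\prec,\preceq$ are the semidefinite orders. An eigenvalue is \emph{unstable} if its modulus exceeds one.

\begin{defn}[Instability Index]\label{def:index}
The Mahler measure of a matrix $A$ is $M(A)\triangleq\prod_i\max\{1,|\lambda_i(A)|\}$. The index $\mu$ of $(\mathcal J,C)$ is the infimum of $\sqrt{1+\tau}$ over $\tau\ge0$ and $P\succ0$ such that
\begin{equation}\label{eq:sdp}
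C^\top C\preceq P,\quad J^\top PJ\prec P+\tau C^\top C\quad\forall J\in\mathcal J .
\end{equation}
\end{defn}

By convexity it suffices to impose \eqref{eq:sdp} at the vertices of $\mathcal J$, so $\mu$ is obtained from an SDP in $(P,\tau)$.

\begin{prop}[Normal Form]\label{prop:normal}
(a) Let $m>\mu$ and $D\triangleq\diag(m,1,\dots,1)$. There are linear coordinates and $\rho\in(0,1)$ such that $C=e_1^\top$, and every differentiable $f$ whose Jacobian lies in $\mathcal J$ satisfies, in these coordinates,
\begin{equation}\label{eq:normal}
|f(x)-f(x')|\le\rho\,|D(x-x')| .
\end{equation}
(b) If $\mathcal J=\{A\}$ and $(A,C)$ is detectable, then $\mu=M(A)$.
\end{prop}

\begin{proof}
(a) Take a feasible $(P,\tau)$ with $1+\tau\le m^2$. Choose coordinates in which $C=e_1^\top$ and $P=pI$. Then $p\ge1$, so $J^\top J\prec D^2$ on the compact convex set of transformed Jacobians. The mean value inequality gives \eqref{eq:normal}.

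(b) This is a form of a classical fact, cf.\ \cite{elia,fu}. Restricting \eqref{eq:sdp} to the unstable invariant subspace and taking determinants gives $M(A)^2\le1+\tau$. Conversely, for $\epsilon>0$ let $\Sigma\succ0$ be the stabilizing solution of
\[
\Sigma=A(\Sigma^{-1}+C^\top C)^{-1}A^\top+\epsilon I ,
\]
with Kalman gain $K$. Then $\tau=C\Sigma C^\top$ and $P=\tau\Sigma^{-1}$ satisfy \eqref{eq:sdp}. On $|z|=1$, the Kalman spectral factorization \cite{kailath} reads
\[
1+\epsilon|C(zI-A)^{-1}|^2=(1+\tau)\Big|\frac{\det(zI-A+KC)}{\det(zI-A)}\Big|^2 .
\]
By Jensen's formula, the mean logarithm of the right side is $\log(1+\tau)-2\log M(A)$. That of the left side tends to zero with $\epsilon$, by dominated convergence.
\end{proof}

Thus the dynamics stretch the measured coordinate by $m$ and then apply a contraction. We also need some convex geometry.

\begin{prop}\label{prop:convex}
Let $S\subset\R^n$ be nonempty, compact and convex, and let $r,a>0$.
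\begin{enumerate}[(a)]
\item $\vol(S+(r+a)\Ball)\le(1+a/r)^n\vol(S+r\Ball)$.
\item $\vol(FS+r\Ball)\le\vol(S+r\Ball)$ for every square matrix $F$ with $\|F\|_2\le1$.
\item If $S$ has interior points and width $h$ along $e_1$, the first coordinate of a uniform point of $S$ has a log-concave density bounded by $n/h$, and log-concave tail functions.
\end{enumerate}
\end{prop}

\begin{proof}
For (a), translate $S$ to contain $0$ and use $S\subset(1+a/r)S$. For (b), the singular value decomposition reduces the claim to $F=\diag(t,1,\dots,1)$ with $0\le t\le1$. As in \cite{rogers}, each chord of $FS+r\Ball$ parallel to $e_1$ has a length that is a supremum of affine functions of $t$. The volume is therefore convex in $t$. It is also even, hence nondecreasing for $t\ge0$. In (c), log-concavity is Pr\'ekopa's theorem \cite{prekopa}. The bound holds because $S$ contains two cones of total height $h$ over each of its sections.
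\end{proof}

\begin{prop}[Two Intervals]\label{prop:two}
Let $\nu$ be a probability measure on $\R$ with a log-concave density. Let $I,I'$ be the two end pieces, of lengths $\alpha,\alpha'$, of an interval of length $\ell\ge\alpha+\alpha'$. Then
\[
\nu(I)\,\nu(I')\le\Big(\frac{\alpha+\alpha'}{2\ell}\Big)^2 .
\]
\end{prop}

\begin{proof}
Assume both masses are positive. There is a function $\varphi(s)=ae^{-bs}$ with integrals $\nu(I)$ over $I$ and $\nu(I')$ over $I'$. The density is at least $\varphi$ at some point of $I$ and at some point of $I'$, hence everywhere in between. So the integral of $\varphi$ over the long interval is at most one, and it suffices to prove the claim for $\varphi$ normalized on that interval.

For $b=0$ the claim is the inequality of the means. Otherwise we may reflect and rescale so that $b=1$, $I=[0,\alpha]$ and $I'=[\ell-\alpha',\ell]$. Put $t=\alpha+\alpha'$. The numbers $e^t(1-e^{-\alpha})$ and $e^{\alpha'}-1$ add up to $e^t-1$. The product of the masses is thus
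\[
\frac{(1-e^{-\alpha})(e^{\alpha'}-1)}{4\sinh^2(\ell/2)}
\le\frac{\sinh^2(t/2)}{4\sinh^2(\ell/2)}\le\frac{t^2}{4\ell^2}.\qedhere
\]
\end{proof}

\section{Problem Formulation}

\noindent\textbf{\emph{System Assumptions.}} The plant is
\begin{equation}\label{eq:plant}
\mathcal G:\ \begin{cases}x_{k+1}=f(x_k)+Bu_k+w_k,\\ y_k=g_k(Cx_k+v_k),\end{cases}
\end{equation}
with $x_k\in\R^n$ and $y_k\in\R$. Bounds $|x_0|\le R$ and $|w_k|,|v_k|\le\omega$ are known. The sensor maps $g_k$ are unknown and may change at every step. They belong to one of two classes:
\begin{itemize}
\item $\mathcal S[\gl,\gu]$, the differentiable maps with $g(0)=0$ and $\gl\le g'\le\gu$, where $0<\gl<\gu$;
\item $\mathcal S_\pm$, all maps with $s\,g(s)>0$ for $s\ne0$.
\end{itemize}
The second class contains the comparator and every class of the first kind. For the first kind we write
\[
\kappa\triangleq\gu/\gl,\qquad \delta\triangleq(\gu-\gl)/(\gu+\gl).
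\]
In that case noise added after $g_k$ is covered too, since $g(s)+v=g(s+v')$ for some $|v'|\le|v|/\gl$.

\begin{assumption}\label{ass:jac}
The map $f$ is known and differentiable, $f(0)=0$, and its Jacobian lies in $\mathcal J$ on all of $\R^n$. Moreover $CB\ne0$. We fix an input vector $b$ with $CBb=1$.
\end{assumption}

\begin{assumption}\label{ass:steer}
There are $T_0$ and $c_0$ such that every state $x$ of the noise-free plant can be steered to $0$ in $T_0$ steps by inputs of norm at most $c_0|x|$.
\end{assumption}

Assumption \ref{ass:steer} holds, for instance, when $f(x)=Ax$ with $(A,B)$ controllable. A \emph{controller} is any rule that computes $u_k$ from $y_0,\dots,y_k$. It is \emph{linear} if $u_k=\sum_{j\le k}K_{kj}y_j$, which allows any order and any time variation.

\begin{problem}\label{prob}
Decide whether $\mathcal G$ is \emph{stabilizable} over a given sensor class. This means that there are $c\ge1$ and $\lambda\in(0,1)$ such that, for all $R>0$ and $\omega\ge0$, some controller ensures
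\begin{equation}\label{eq:iss}
|x_k|+|u_k|\le c\,(\lambda^kR+\omega)\quad\forall k\ge0
\end{equation}
for all admissible initial states, noises and sensor sequences.
\end{problem}

\section{Proposed Control Design}

As in \cite{source}, computable vectors $\underline x_k\le x_k\le\overline x_k$ are called \emph{framers}. An uncertain sensor is accurate only near zero, so our framers must be allowed to choose the input.

\begin{defn}[Localization]\label{def:loc}
$\mathcal G$ is \emph{localizable} over a sensor class if for each $\varepsilon>0$ there are $T,\Lambda,\eta>0$ with the following property. For every $R>0$, some controller and some estimate $\hat x_T$, computed from $y_0,\dots,y_{T-1}$, ensure
\[
|x_T-\hat x_T|\le\varepsilon R,\qquad |u_k|\le\Lambda R\quad(k<T)
\]
whenever $|x_0|\le R$ and $\omega\le\eta R$. The vectors $\hat x_T\mp\varepsilon R\mathbf 1$ are then framers at time $T$.
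\end{defn}

We proceed in three steps.
\begin{enumerate}[(i)]
\item We use the input only to shrink the framers. The state itself may grow meanwhile.
\item We steer the center of the framers to the origin while ignoring the sensor, and alternate the two phases.
\item For linear dynamics, we bound what any controller can achieve.
\end{enumerate}

\subsection{Interval Framers}

We work in the coordinates of Proposition \ref{prop:normal}, which affects only constants, and write $z_k=Cx_k$. We also take $R=1$. This loses nothing, because $f(R\,\cdot)/R$ and $g_k(R\,\cdot)/R$ satisfy the same hypotheses, and our constants depend on $f$ only through \eqref{eq:normal}. Assumption \ref{ass:jac} is in force throughout. The first framer is of Luenberger type.

\begin{prop}\label{prop:luen}
If $\mu<1/\delta$, then $\mathcal G$ is localizable over $\mathcal S[\gl,\gu]$.
\end{prop}

\begin{proof}
Take $m\in(\mu,1/\delta)$, $\hat x_0=0$ and
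\[
\hat x_{k+1}=f\Big(\hat x_k+\frac{2y_k}{\gl+\gu}e_1\Big)+Bu_k ,
\]
where $u_k$ is the multiple of $b$ that gives $C\hat x_{k+1}=0$. The first coordinate of $x_k-\hat x_k$ is then $z_k$, and $|z_k-2y_k/(\gl+\gu)|\le\delta|z_k|+2\eta$. Since $m\delta<1$, \eqref{eq:normal} yields
\[
|x_{k+1}-\hat x_{k+1}|\le\rho|x_k-\hat x_k|+(2m+1)\eta .
\]
Choose $T$ large and $\eta$ small. The inputs are bounded over $T$ steps because all maps involved grow at most linearly.
\end{proof}

The next result is the core of the paper. Heuristically, a well-placed threshold halves the uncertainty while the dynamics multiply it by $m<2$. However, a set of small volume need not have a small diameter, and a nonlinear $f$ destroys convexity. We therefore keep accounts at many length scales at once.

\begin{prop}[Localization from Signs]\label{prop:sign}
If $\mu<2$, then $\mathcal G$ is localizable over $\mathcal S_\pm$.
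\end{prop}

\begin{proof}
Take $m\in(\mu,2)$. Below, $c$ denotes constants depending only on $n,m,\rho$, and $T$ is a sufficiently large integer. Set
\begin{gather*}
\theta=e^{-T^{1/3}},\quad L=\lceil\sqrt T\rceil,\quad Q=\lceil3\log^3T\rceil,\quad\varrho=\frac{5\theta}{1-\rho},\\
\theta_j=\theta(4T^2)^{-j},\quad r_j=\frac{\theta_j}{4T},\quad\eta=\theta_Q .
\end{gather*}
Note that $\theta_{j+1}=r_j/T$. Let $\sigma_k=1$ if $y_k\ge0$ and $\sigma_k=-1$ otherwise. Call a sequence $x_0,\dots,x_t$ \emph{consistent} if $|x_0|\le1$ and, for $k<t$,
\[
|x_{k+1}-f(x_k)-Bu_k|\le\eta,\qquad\sigma_kCx_k\ge-\eta .
\]
The true trajectory is consistent. Step $k$ is \emph{loud} for a sequence if $|Cx_k|>\theta$, and \emph{quiet} otherwise.

\emph{Step 1: The controller.} It maintains finitely many measures $\pi$ on $\R^n$, called \emph{banks}. Each bank has a level $j\in\{0,\dots,Q-1\}$, and its points $\xi$ are candidate states, with first coordinate $\xi_1$. Let $\beta$ be the odd function that equals $0$ on $[0,2T]$, equals $1$ on $[3T,\infty)$ and is affine in between. Before each reading the banks satisfy
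\begin{equation}\label{eq:balance}
\sum_{\text{banks}}\int\beta(\xi_1/r_j)\,d\pi(\xi)=0 .
\end{equation}
At time $0$ we open one bank per level, equal to the uniform probability on $\Ball$. Then \eqref{eq:balance} holds by symmetry. After reading $\sigma_k$ we do the following.
\begin{enumerate}
\item Multiply each bank by $1+\sigma_k\beta(\xi_1/r_j)$.
\item To \emph{blur} $\xi$ is to add to $\xi_1$ a centered Gaussian of variance $r_j^2(1-m^{-2})/2$. If $|\xi_1|>2Tr_j$, blur $\xi$. Otherwise blur it with probability $1/T$, and set $\xi_1=0$ with probability $1-1/T$. Then apply $f$. Each bank is replaced by its image under this Markov kernel.
\item Consider the set of values $x_{k+1}-Bu_k$ over all consistent sequences for which the $L$ steps $k-L+1,\dots,k$ exist and are quiet. This set does not depend on $u_k$. If it is nonempty, pick one of its points and open one new bank per level, equal to the uniform probability on the ball of radius $\varrho$ around that point.
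\item Translate all banks by $Bu_k$, where $u_k=\alpha b$ is chosen to restore \eqref{eq:balance}.
\end{enumerate}
By \eqref{eq:balance}, operation 1 preserves the total mass. The total mass therefore equals the number of banks, which is at most $W\triangleq(T+1)Q$.

A suitable $\alpha$ exists by the intermediate value theorem. By Markov's inequality, $|\alpha|$ is at most $3Tr_0$ plus twice the total first moment of the banks before translation. Since $|f(x)|\le2|x|$, induction on $k$ bounds these moments, the consistent states and the inputs by a number $\Lambda$ that depends only on $n,m,\rho,B,b,T$.

\emph{Step 2: Loud steps are rare.} Let $x_0,\dots,x_{t'}$ be consistent, with $t'\le T$. Suppose banks were opened for time $t\le t'$ on a ball of radius $R'\in\{1,\varrho\}$ which, after translation, contains $x_t$. We claim that
\begin{equation}\label{eq:count}
\#\{\text{loud }k\in[t,t')\}\le c\big(\log(R'/\theta)+\log^4T\big).
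\end{equation}
Fix a level $j$, write $r=r_j$, and let $\pi_k$ be the level-$j$ bank of this group before reading $k$. Define
\[
Z_k=\int e^{-|x_k-\xi|^2/r^2}d\pi_k(\xi).
\]
Then $Z_{t'}\le W$ and $Z_t\ge e^{-1}(r/2R')^n$.

If operation 2 moves $\xi$ to $\xi'$ before applying $f$, then \eqref{eq:normal} and $\eta\le r/T$ give
\begin{align*}
|x_{k+1}-f(\xi')-Bu_k|^2&\le(\rho|D(x_k-\xi')|+\eta)^2\\
&\le|D(x_k-\xi')|^2+r^2/T .
\end{align*}
For a blur, a Gaussian integral gives the identity
\[
\mathbb E\,e^{-|D(x_k-\xi')|^2/r^2}=\frac1m\,e^{-|x_k-\xi|^2/r^2}.
\]
When $\xi_1$ is set to zero, $|D(x_k-\xi')|^2\le|x_k-\xi|^2+m^2z_k^2$.

Now consider a candidate with $|x_k-\xi|\le Tr$. If $\beta(\xi_1/r)\ne0$, then $z_k$ has the sign of $\xi_1$ and $|z_k|>Tr>\eta$, so $\sigma_k$ has that sign too. Hence operation 1 never lowers the weight of this candidate. There are three cases.
\begin{itemize}
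\item If $|z_k|>\theta_j=4Tr$, its weight is doubled and it is blurred.
\item If $\theta_{j+1}<|z_k|\le\theta_j$, it is blurred with probability at least $1/T$.
\item If $|z_k|\le\theta_{j+1}=r/T$, then $|\xi_1|\le2Tr$, so $\xi_1$ is set to zero with probability $1-1/T$.
\end{itemize}
Its contribution to $Z$ is therefore multiplied by at least $\lambda_k$, where $\lambda_k$ is $e^{-3/T}$ times $2/m$, $1/(mT)$ and $1$, respectively. All other candidates together contribute at most $We^{-T^2}$ to $Z_k$. Thus $Z_{k+1}\ge\lambda_k(Z_k-We^{-T^2})$. Since $\lambda_k\le2$,
\[
Z_t\prod_{t\le k<t'}\lambda_k\le W+2^{T+1}We^{-T^2}\le W+1 .
\]
Let $N_j$ count the $k\in[t,t')$ with $|z_k|>\theta_j$. Taking logarithms, we get for every $j<Q$
\begin{multline}\label{eq:levels}
N_j\log(2/m)\le(N_{j+1}-N_j)\log(mT)\\+n\log(R'/\theta)+c\log^4T .
\end{multline}
We have $N_0\le\dots\le N_Q\le T$ and $(1+1/\log^2T)^Q>T+1$. So some $j<Q$ satisfies $N_{j+1}-N_j\le(N_j+1)/\log^2T$. For this $j$ and large $T$, the first term on the right of \eqref{eq:levels} is at most $\frac12(N_j+1)\log(2/m)$. As $m<2$ and $N_0\le N_j$, this proves \eqref{eq:count}.

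\emph{Step 3: The diameter.} Let $d_k$ be the distance between two consistent sequences at time $k$. By \eqref{eq:normal},
\begin{equation}\label{eq:dist}
d_{k+1}\le\begin{cases}\rho\,d_k+4\theta&\text{if $k$ is quiet for both},\\2d_k+4\theta&\text{otherwise.}\end{cases}
\end{equation}
By \eqref{eq:count} with $t=0$ and $R'=1$, every consistent sequence has at most $cT^{1/3}$ loud steps. Hence $d_k\le e^{cT^{1/3}}$ for all $k\le T$. If the $L$ steps preceding time $t$ are quiet for both sequences, then
\[
d_t\le\rho^Le^{cT^{1/3}}+4\theta/(1-\rho)\le\varrho .
\]
So the ball opened for time $t$ contains $x_t$ for \emph{every} consistent sequence whose preceding $L$ steps are quiet.

Finally take two sequences that are consistent up to time $T$. Together they have at most $cT^{1/3}$ loud steps, so they share $L$ consecutive quiet steps, which end at some time $t$. By \eqref{eq:count} with $R'=\varrho$, each has at most $c\log^4T$ loud steps in $[t,T)$. Then \eqref{eq:dist} gives
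\[
d_T\le2^{c\log^4T}(\varrho+4T\theta),
\]
which tends to zero as $T\to\infty$. Choose $T$ so that this bound is below $\varepsilon$, and let $\hat x_T$ be the endpoint of any consistent sequence.
\end{proof}

For linear dynamics the set of possible states is convex. This lets us use the sign and the size of a reading together, and improve on both preceding results.

\begin{prop}[Convex Framers]\label{prop:cvx}
If $f(x)=Ax$ and $\mu<1+1/\delta$, then $\mathcal G$ is localizable over $\mathcal S[\gl,\gu]$.
\end{prop}

\begin{proof}
Take $m\in(\mu,1+1/\delta)$ and put
\[
q\triangleq\frac{\delta}{1+\delta}=\frac{1-1/\kappa}{2}.
\]
Since $q<\min\{1/m,1/2\}$, we can fix $\zeta>0$ with $q+6nm\zeta\le\min\{1/m,1/2\}$. For a noise level $\eta>0$, chosen at the end, and a nonempty compact convex $S$, define
\[
H(S,r)=\log\frac{\vol(S+r\Ball)}{\vol(r\Ball)},\quad\Phi(S)=\int_\eta^\infty H(S,r)\frac{dr}r .
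\]
Both are translation invariant. Packing balls along a diameter, and enclosing $S$ in a ball, gives
\begin{equation}\label{eq:H}
\max\Big\{0,\log\frac{\diam S}{2r}\Big\}\le H(S,r)\le n\log\Big(1+\frac{\diam S}r\Big).
\end{equation}
A reading confines $z_k$ to an interval $[s/\kappa-\eta,s+\eta]$ with $s\ge0$, or to its mirror image. Given a threshold $\gamma$, call a nonempty set
\[
\{x\in S:\ Cx-\gamma\in[s/\kappa-\eta,s+\eta]\}
\]
a \emph{right piece} of $S$. Define \emph{left pieces} with the mirror images.

\emph{Step 1: A good threshold.} Let $h$ be the width of $S$ along $e_1$. We claim that for some $\gamma$ within $3\zeta h$ of $CS$, every piece $S'$ satisfies
\begin{equation}\label{eq:cut}
\Phi(DS')\le\Phi(S)+nm/\zeta .
\end{equation}
The set $DS'$ lies in a translate of $S+mh\Ball$. By Proposition \ref{prop:convex}(a), $H(DS',r)\le H(S,r)+nmh/r$. The scales $r\ge\zeta h$ thus add at most $nm/\zeta$. This proves the claim if $\zeta h\le\eta$.

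Otherwise, take a grid of thresholds with spacing $\zeta h$, from $\min CS-2\zeta h$ to the first point beyond $\max CS+\zeta h$. Call a piece \emph{bad} if it violates \eqref{eq:cut}, and suppose that every grid point has a bad piece. The first point has no left piece and the last has no right piece. So some grid point $\gamma$ has a bad right piece $S'$ while the next one has a bad left piece $S''$.

There are $s,s'\ge0$ such that, for all $r\in[\eta,\zeta h]$, the first coordinates of $S'+r\Ball$ and $S''+r\Ball$ lie in
\begin{align*}
I&=[\gamma+s/\kappa-3\zeta h,\ \gamma+s+3\zeta h],\\
I'&=[\gamma-s'-3\zeta h,\ \gamma-s'/\kappa+3\zeta h].
\end{align*}
These are end pieces of an interval of length $\ell=s+s'+6\zeta h$, and their lengths add up to at most $2q\ell+12\zeta h$.

Let $\nu_r$ be the law of the first coordinate of a uniform point of $S+r\Ball$. If $\ell\le h/(nm)$, Proposition \ref{prop:convex}(c) bounds both $\nu_r(I)$ and $\nu_r(I')$ by $1/m$. If $\ell>h/(nm)$, the two lengths add up to at most $2\ell\min\{1/m,1/2\}$, and Proposition \ref{prop:two} applies. In both cases $\nu_r(I)\nu_r(I')\le m^{-2}$. Since $D^{-1}\Ball\subset\Ball$,
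\[
\vol(DS'+r\Ball)\le m\vol(S'+r\Ball)\le m\,\nu_r(I)\vol(S+r\Ball),
\]
and likewise for $S''$. Hence $H(DS',r)+H(DS'',r)\le2H(S,r)$ on $[\eta,\zeta h]$. Adding the large scales gives
\[
\Phi(DS')+\Phi(DS'')\le2\Phi(S)+2nm/\zeta .
\]
The two pieces cannot both be bad, which proves the claim.

\emph{Step 2: The recursion.} Start from $S_0'=\Ball$. Given $S_k'\ni x_k$, choose a good threshold $\gamma$ for $AS_k'+\eta\Ball$ and apply $u_k=-\gamma b$. Put $S_{k+1}=AS_k'+\eta\Ball+Bu_k$, and let $S'_{k+1}$ be the part of it allowed by $y_{k+1}$. Then $x_{k+1}\in S'_{k+1}$, and \eqref{eq:cut} holds for the pair $S'_{k+1}\subset S_{k+1}$.

Let $E=DS_k'$. By \eqref{eq:normal}, $\|AD^{-1}\|_2\le\rho$. Proposition \ref{prop:convex}(a),(b) and \eqref{eq:H} then give
\begin{align*}
\Phi(S_{k+1})&\le\Phi(\rho E)+n=\Phi(E)+n-\int_\eta^{\eta/\rho}H(E,r)\frac{dr}r\\
&\le\Phi(E)+n-\log\frac1\rho\,\max\Big\{0,\log\frac{\rho\diam E}{2\eta}\Big\}.
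\end{align*}
By \eqref{eq:H}, $\Phi(E)$ is large exactly when $\diam E/\eta$ is large, uniformly in $\eta$. So there is $\Phi_*$, independent of $\eta$, such that the subtracted term exceeds $n+nm/\zeta+1$ whenever $\Phi(E)>\Phi_*$. With \eqref{eq:cut}, for $k\ge1$,
\[
\Phi(S_{k+1})\le\max\{\Phi(S_k)-1,\ \Phi_*+n\}.
\]
After a number $T$ of steps that does not depend on the readings, $\Phi(S_T)\le\Phi_*+n$. Then $\diam S_T\le c_*\eta$ with $c_*$ independent of $\eta$. Take $\eta=\varepsilon/c_*$ and any $\hat x_T\in S_T$. The inputs are bounded by induction, because each threshold lies within $3\zeta h$ of the projection of its set.
\end{proof}

\subsection{Closed-Loop System and Separation Principle}

The three framers use $B$ only to position the threshold. Regulation, in turn, will not use the sensor.

\begin{lem}[Separation Principle]\label{lem:sep}
Under Assumptions \ref{ass:jac} and \ref{ass:steer}, $\mathcal G$ is stabilizable over a sensor class if and only if it is localizable over that class.
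\end{lem}

\begin{proof}
If \eqref{eq:iss} holds, take $\hat x_T=0$ with $T$ large and $\eta$ small.

Conversely, let $L_f\ge1$ be a Lipschitz constant of $f$. Apply Definition \ref{def:loc} with $\varepsilon=L_f^{-T_0}/4$, and decrease $\eta$ so that $T_0\eta\le\varepsilon$. Divide time into epochs of length $T+T_0$, and set $R_i=\max\{2^{-i}R,\omega/\eta\}$.

Suppose $|x|\le R_i$ at the start of epoch $i$. Localize for $T$ steps with radius $R_i$. Then apply the $T_0$ inputs that steer $\hat x_T$ to zero in the noise-free plant. At the end of the epoch,
\[
|x|\le L_f^{T_0}(\varepsilon R_i+T_0\omega)\le R_i/2\le R_{i+1}.
\]
Within the epoch, states and inputs are bounded by a fixed multiple of $R_i$. This gives \eqref{eq:iss} with $\lambda=2^{-1/(T+T_0)}$.
\end{proof}

In particular, $\mp c(\lambda^kR+\omega)\mathbf 1$ are closed-loop framers whose width is input-to-state stable.

\subsection{Control Design}

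\begin{thm}\label{thm:suff}
Let Assumptions \ref{ass:jac} and \ref{ass:steer} hold.
\begin{enumerate}[(a)]
\item If $\mu<2$, then $\mathcal G$ is stabilizable over $\mathcal S_\pm$, by a controller that uses only the signs of the readings.
\item If $\mu<1/\delta$, then $\mathcal G$ is stabilizable over $\mathcal S[\gl,\gu]$. For linear $f$, the controller can be linear and periodic.
\item If $f$ is linear and $\mu<1+1/\delta$, then $\mathcal G$ is stabilizable over $\mathcal S[\gl,\gu]$.
\end{enumerate}
\end{thm}

\begin{proof}
Combine Lemma \ref{lem:sep} with Propositions \ref{prop:sign}, \ref{prop:luen} and \ref{prop:cvx}, respectively. For linear $f$, the rule in Proposition \ref{prop:luen} is linear and independent of $R$. The steering inputs can be made linear in $\hat x_T$ by choosing them on a basis.
\end{proof}

We now show how close these conditions are to necessary. The proof adapts the volume argument of the data-rate theorem \cite{nair} and the second moment argument for fading channels \cite{fading}.

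\begin{thm}\label{thm:nec}
Let $f(x)=Ax$ and $M=M(A)>1$.
\begin{enumerate}[(a)]
\item Stabilizability with a comparator, and hence over $\mathcal S_\pm$, requires $M<2$.
\item Stabilizability over $\mathcal S[\gl,\gu]$ by linear controllers requires $M<1/\delta$.
\item Stabilizability over $\mathcal S[\gl,\gu]$ requires
\[
M<\kappa^{1/(\kappa-1)}(1+1/\delta),
\]
where $1<\kappa^{1/(\kappa-1)}<e$. If $A$ has exactly one unstable eigenvalue, counted with multiplicity, it requires $M<1+1/\delta$.
\end{enumerate}
\end{thm}

\begin{proof}
Set $\omega=0$. Let $x_0$ range over the unit ball of the unstable invariant subspace $U$, whose dimension we call $d$.

(a), (c). We construct readings together with convex sets $S_k$ of states that are compatible with them. Each $S_k$ lies in a translate of $U$. Suppose that at every step some reading is compatible with a convex part of $S_k$ of relative $d$-volume at least $p$. The volume of $S_k$ is then at least $(pM)^k$ times its initial value, so \eqref{eq:iss} forces $pM<1$.

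If $Cx$ is constant on $S_k$, one reading is compatible with all of $S_k$. Otherwise one side of the hyperplane $Cx=0$, say the positive side, carries at least half the volume. For the comparator this gives $p=1/2$.

For $\mathcal S[\gl,\gu]$, the reading $\gu s$ is compatible with every $Cx\in[s,\kappa s]$, through a linear $g_k$. Let $G(s)$ be the fraction of the positive side on which $Cx>s$. It is continuous and log-concave with $G(0)=1$, so $G(\kappa s)\le G(s)^\kappa$. Choosing $s$ with $G(s)=\kappa^{-1/(\kappa-1)}$ gives
\[
G(s)-G(\kappa s)\ge(1-1/\kappa)\,\kappa^{-1/(\kappa-1)} .
\]
Hence $p=\kappa^{-1/(\kappa-1)}\delta/(1+\delta)$ works. If $d=1$, then $Cx$ is uniform on an interval. Taking $\kappa s$ to be its right endpoint gives $p=(1-1/\kappa)/2=\delta/(1+\delta)$.

(b) Let $x_0$ be uniform on the unit ball of $U$. Let $g_k(s)=\chi_ks$, where the $\chi_k$ are independent of each other and of $x_0$, and equal $\gl$ with probability $\gu/(\gl+\gu)$ and $\gu$ otherwise. Then
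\[
\operatorname{Var}\chi_k/(\mathbb E\chi_k)^2=\upsilon\triangleq\delta^2/(1-\delta^2).
\]
Thus $y_k/\mathbb E\chi_k$ equals $z_k$ plus a term of variance $\upsilon\,\mathbb Ez_k^2$ that is uncorrelated with $x_0$ and with the earlier readings.

Let $\Sigma_k$ be the error covariance, on $U$, of the best linear estimate of $x_0$ from $y_0,\dots,y_{k-1}$. Because the controller is linear, $x_k-A^kx_0$ is linear in these readings. With $h_k=CA^k|_U$, orthogonality gives $\mathbb Ez_k^2\ge h_k\Sigma_kh_k^\top$. If $\mathbb Ez_k^2=0$, then $\Sigma_{k+1}=\Sigma_k$. Otherwise the least squares update yields
\[
\frac{\det\Sigma_{k+1}}{\det\Sigma_k}=\frac{\upsilon\,\mathbb Ez_k^2}{h_k\Sigma_kh_k^\top+\upsilon\,\mathbb Ez_k^2}\ge\frac{\upsilon}{1+\upsilon}=\delta^2 .
\]
By orthogonality again and the inequality of the means,
\[
\mathbb E|x_k|^2\ge d\,\big((M\delta)^{2k}\det\Sigma_0\big)^{1/d}.
\]
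This contradicts \eqref{eq:iss} unless $M\delta<1$.
\end{proof}

Proposition \ref{prop:normal}(b) lets us restate both theorems in terms of the Jacobian ratio $\kappa$.

\begin{cor}\label{cor}
Let $f(x)=Ax$ with $(A,C)$ detectable and $M=M(A)>1$, and let Assumptions \ref{ass:jac} and \ref{ass:steer} hold.
\begin{enumerate}[(a)]
\item A comparator suffices for stabilization if and only if $M<2$.
\item A linear controller stabilizes $\mathcal G$ over $\mathcal S[\gl,\gu]$ if and only if $\kappa<(M+1)/(M-1)$.
\item Some controller does so for every $\kappa$ if $M\le2$, and for every $\kappa<M/(M-2)$ if $M>2$.
\end{enumerate}
\end{cor}

Since $M/(M-2)>(M+1)/(M-1)$ for $M>2$, nonlinear feedback is strictly better for every plant in the corollary.

\section{Illustrative Example}

Writing $x=(x^1,x^2)$, consider \eqref{eq:plant} with
\[
f(x)=\begin{bmatrix}0.9\,x^2\\ \phi(x^1)\end{bmatrix},\quad B=\begin{bmatrix}1\\2\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},
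\]
and $\phi(s)=1.5s+0.4\sin s$, so that $\phi'\in[1.1,1.9]$. The plant is unstable. It is also nonminimum phase, since holding $x^1=0$ multiplies $x^2$ by $-1.8$ at each step.

The matrix $P=\diag(1,p)$ satisfies \eqref{eq:sdp} whenever $p>0.81$ and $1+\tau>3.61p$. Hence $\mu\le1.71$. Equality holds because the Jacobian at the origin has Mahler measure $1.71$.

Assumption \ref{ass:steer} holds with $T_0=2$. Indeed, a state can be sent to zero in one step exactly when $\phi(x^1)-1.8x^2=0$. Along the direction $B$, the slope of this expression lies in $[-2.5,-1.7]$, so one input of linear size reaches that curve.

By Theorem \ref{thm:suff}(a), this plant is stabilizable from the sign of $x^1$, whatever the Jacobian bounds of the sensor. In contrast, for its linearization at the origin, no linear controller tolerates $\kappa\ge2.71/0.71\approx3.82$.

The condition $CB\neq0$ cannot be dropped from Corollary \ref{cor}(a). Take $x^1_{k+1}=ax^1_k+x^2_k$ and $x^2_{k+1}=u_k$, with a comparator on $x^1$. The thresholds at times $k$ and $k+1$ are both fixed before $y_k$ is read. Two readings thus split an interval of states into at most three parts, and stabilization requires $a^2<3$.

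\section{Conclusion and Future Work}

We considered one uncertain sensor of relative degree one and plants that can be steered to the origin in a fixed time. In this setting, stabilization was shown to be equivalent to localization of the state. An SDP in the Jacobian bounds certifies that the sign of the output is enough, and this test is exact for detectable linear dynamics. For these dynamics, nonlinear feedback raises the tolerable instability from exactly $1/\delta$ to at least $1+1/\delta$.

Several questions remain. With more than one unstable eigenvalue, a factor $\kappa^{1/(\kappa-1)}<e$ separates our necessary and sufficient conditions. The converse results for finite $\kappa$ use sensors that vary in time, and do not apply to a fixed characteristic that could be learned. Multiple sensors, higher relative degree and controllers of practical complexity are also left open.

\end{document}
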